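# Adversarially Missing Labels Without Stability: Optimal Additive Lower Bounds for Separable, Reciprocal Labelers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Syed and Taskar bound the error of a learner with adversarially missing labels by its loss on the worst labeling that the labeler leaves possible. For 0-1 loss on a finite domain, they prove a converse with factor 1/4 and probability about 1/4, assuming separability, reciprocity and stability. We remove stability, asking instead that the labeler can always leave the true labels possible. For every bounded loss on finitely many labels, every countable domain and every sample size, the converse holds in expectation with factor 1, up to an additive constant. We determine the best constant valid for all such problems. For 0-1 loss with $k$ classes and ambiguous label sets of size at least $s$, it is $(k-s+1)/k$, which is $1/k$ in ordinary semi-supervised learning. For deterministic learners we also prove high-probability versions, with a deviation term that vanishes for large samples from distributions without heavy atoms. These cover 0-1 loss with any $s$, and arbitrary losses with unrestricted label sets. The original lower bound follows as a special case, with better constants.

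## 1 Preliminaries

We begin with the framework of Syed and Taskar [1]. The example set $\mathcal X$ is finite or countably infinite, the label set $\mathcal Y$ has $k\ge2$ elements, and the loss $L(\theta,u,b)$ lies in $[0,1]$. A training set $\mathbf x\sim\mathcal D_{\mathcal X}^m$ has labels $\mathbf y=h^*(\mathbf x)$, and $\mathcal D=\mathcal D_{\mathcal X}\cdot h^*$ is the joint distribution. Let $I$ be the set of distinct examples in $\mathbf x$, and let $\hat p_u$ be the frequency of $u$ in $\mathbf x$.

A labeler sees $(\mathbf x,\mathbf y)$ and selects a regularizer $R$ from a nonempty set $\mathcal R(\mathbf x,\mathbf y)$. A regularizer maps soft labelings $\mathbf q\in\Delta^m$ to $\mathbb R\cup\{\infty\}$, is bounded below, and is not identically infinite. The learner $A$ receives $(\mathbf x,R)$ and outputs $\hat\theta$.

**Definition 1 (Uniform Convergence).** The loss has $\epsilon$-uniform convergence if, for every $h^*$, with probability at least $1-\delta$,
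$$\sup_\theta\big|E_{\mathcal D}[L(\theta)]-E_{\mathbf x,\mathbf y}[L(\theta)]\big|\le\epsilon(\delta,m).$$

The first three assumptions come from [1].

**Assumption 1 (Separability).** Each $R\in\mathcal R(\mathbf x,\mathbf y)$ has label sets $Y^R_u\subseteq\mathcal Y$ such that $R(\mathbf q)<\infty$ exactly when $\operatorname{supp}(q_i)\subseteq Y^R_{x_i}$ for all $i$. We write $\operatorname{Box}(R)=\prod_{u\in I}Y_u^R$.

**Assumption 2 ($\gamma$-Stability).** Whenever the frequency vectors of $\mathbf x$ and $\mathbf x'$ are within $\gamma$ in the sup norm, every $R\in\mathcal R(\mathbf x,h^*(\mathbf x))$ has a counterpart $R'\in\mathcal R(\mathbf x',h^*(\mathbf x'))$ with
$$\{h:R(h(\mathbf x))<\infty\}=\{h:R'(h(\mathbf x'))<\infty\}.$$

**Assumption 3 (Reciprocity).** If $R\in\mathcal R(\mathbf x,\mathbf y)$ and $R(\mathbf y')<\infty$, then $R\in\mathcal R(\mathbf x,\mathbf y')$.

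Stability is demanding. If $u$ occurs in $\mathbf x$ but not in a nearby $\mathbf x'$, it forbids the labeler to rule out any label of $u$. We replace it with the following condition. Here $\mathcal S$ is a collection of nonempty subsets of $\mathcal Y$ that contains all singletons.

**Assumption 4 ($\mathcal S$-Coverage).** For all $\mathbf x$ and $h$, some $R\in\mathcal R(\mathbf x,h(\mathbf x))$ has $R(h(\mathbf x))<\infty$ and $Y_u^R\in\mathcal S$ for all $u\in I$.

For $2\le s\le k$, let $\mathcal S_s$ consist of the singletons and the sets of size at least $s$. With $\mathcal S_2$, the assumption says only that the labeler is able to leave the truth possible. On a training set where this fails, the upper bound of [1] is infinite. With $\mathcal S_k$, each label is either revealed or missing, as in ordinary semi-supervised learning.

Define
$$P(\theta,R)=\sup_{\mathbf q}\big(E_{\mathbf x,\mathbf q}[L(\theta)]-R(\mathbf q)\big)+\inf_{\mathbf q}R(\mathbf q),\qquad U(\theta,R)=\sum_{u\in I}\hat p_u\max_{b\in Y_u^R}L(\theta,u,b).$$
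Under Assumption 1 we have $P\le U$, with equality when $R$ is $\{0,\infty\}$-valued. Every lower bound in terms of $U$ therefore also holds in terms of $P$. If $R(\mathbf y)<\infty$, the *gap*
$$G=U(\hat\theta,R)-E_{\mathbf x,\mathbf y}[L(\hat\theta)]$$
is nonnegative, and uniform convergence gives the upper bound $E_{\mathcal D}[L(\hat\theta)]\le U+\epsilon$.

**Earlier work.** The closest result we know is Theorem 2 of [1], which we quote for regularizers normalized to have minimum zero. It requires Assumptions 1–3, uniform convergence, 0-1 loss, finite $\mathcal X$, and $m=\Omega(\gamma^{-2}\log(|\mathcal X|/\delta))$. For every learner it produces $h^*$ and a labeler such that
$$E_{\mathcal D}[L(\hat\theta)]\ge\tfrac14P(\hat\theta,R)-\epsilon(\delta,m)\quad\text{with probability at least }\tfrac14-2\delta.\tag{1}$$
Later work on adversarial weak supervision [2, 3, 4] studies the worst labeling within a given constraint set. It does not face the difficulty that stability addresses: a single $h^*$ must be fixed before the sample and its constraints are drawn.

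Our proofs borrow from two other areas.

- The inequality in Definition 2 below is the implementability condition of mechanism design [5], with restricted misreports as in [6]. Jackson and Sonnenschein [7] introduced quotas for linking many decisions, and the correspondence between linked decisions and a single decision with transfers is developed in [8, 9]. Theorems 1 and 3(a) adapt these ideas.
- The dimension count in Theorem 2 builds on polynomial arguments for irredundant subcubes (Aharoni and Holzman; see Ellis [10], who also treats Meshulam's sharper bound), digraph capacity [11], and teaching dimension [12]. The boxes in Theorem 3(b) generalize the principal families discussed in [10].

**The additive constant.** Let $\mathcal L=\{L(\theta,u,\cdot):\theta\in\Theta,\ u\in\mathcal X\}\subseteq[0,1]^{\mathcal Y}$ be the set of loss vectors.

**Definition 2 (Scheme).** A scheme assigns to each label $a$ a set $S_a\in\mathcal S$ containing $a$, a distribution $\nu_a$ on $\mathcal L$, and a number $\varphi(a)$. The functions
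$$f_a(b)=E_{\ell\sim\nu_a}\Big[\max_{c\in S_a}\ell(c)-\ell(b)\Big]$$
are required to satisfy
$$f_a(b)-f_a(a)\ge\varphi(b)-\varphi(a)\qquad(a\in\mathcal Y,\ b\in S_a).\tag{2}$$
With $\pi$ ranging over distributions on $\mathcal Y$, set
$$\rho(\mathcal L,\mathcal S)=\min_\pi\ \sup_{\text{schemes}}\ \sum_a\pi(a)f_a(a).$$

The minimum exists because the supremum is Lipschitz in $\pi$. The definition involves only one example, and it can be evaluated in the main cases.

**Lemma 1.**

(i) For 0-1 loss, $\rho(\mathcal L,\mathcal S_s)\le\kappa:=(k-s+1)/k$, with equality if every label can be predicted.

(ii) For any loss, $\rho(\mathcal L,\mathcal S_k)=\min_\pi\sup_{\ell\in\mathcal L}\big(\max_b\ell(b)-\sum_b\pi(b)\ell(b)\big)$.

*Proof.* If $S_b$ is a singleton then $f_b(b)=0$, so consider a scheme with at least one larger set. Among labels with $|S_a|\ge2$, choose $a$ minimizing $\varphi(a)-f_a(a)$. We claim that
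$$f_b(b)\le f_a(b)\qquad(b\in S_a).\tag{3}$$
This is immediate if $S_b$ is a singleton. Otherwise, (2) and the choice of $a$ give
$$f_a(b)\ge\varphi(b)-\big(\varphi(a)-f_a(a)\big)\ge f_b(b).$$

For 0-1 loss, $f_a(b)$ is the probability that $\nu_a$ predicts $b$. Thus (3) gives $\sum_bf_b(b)\le1+k-|S_a|\le k-s+1$, and uniform $\pi$ proves $\rho\le\kappa$.

For equality, fix $\pi$ and let $K$ contain its $s-1$ least likely labels. For $a\in K$, take $S_a=\{a\}$ and $\varphi(a)=0$. For $a\notin K$, take $S_a=K\cup\{a\}$ and $\varphi(a)=1$, and predict $a$. This scheme has value $1-\pi(K)\ge\kappa$.

In (ii) we have $S_a=\mathcal Y$, so (3) gives the upper bound. For the lower bound, take all $S_b=\mathcal Y$, let all $\nu_b$ be the point mass at one vector $\ell$, and set $\varphi=-\ell$. ∎

## 2 Theorems 1, 2 and 3

All our lower bounds use the same labeler. Fix $\mathbf x$ and a set $Z\subseteq\mathcal Y^I$ of labelings. A *menu* for $Z$ is a finite set of regularizers from $\bigcup_{\mathbf y'}\mathcal R(\mathbf x,\mathbf y')$ whose boxes cover $Z$. Let $\theta_R$ be the output of $A$ on $(\mathbf x,R)$, and put
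$$f_{R,u}(b)=E_A\Big[\max_{c\in Y_u^R}L(\theta_R,u,c)-L(\theta_R,u,b)\Big],$$
$$V(z)=\min_{R\text{ in the menu}:\ z\in\operatorname{Box}(R)}\ \sum_{u\in I}\hat p_uf_{R,u}(z_u).$$
When the true labeling is $z$, the labeler returns a minimizer $R_z$. Reciprocity makes this choice legal, and the expected gap is then $V(z)$. Since $R_z$ is available for every labeling in its box,
$$V(z')\le V(z)+\sum_{u\in I}\hat p_u\big(f_{R_z,u}(z'_u)-f_{R_z,u}(z_u)\big)\qquad\big(z'\in Z\cap\operatorname{Box}(R_z)\big).\tag{4}$$

For 0-1 loss and deterministic $A$, call $u$ *lucky at $z$* if $|Y_u^{R_z}|\ge2$ and $\theta_{R_z}$ predicts $z_u$ at $u$. Then $V(z)$ is the total frequency of the lucky examples. The binary case shows how (4) takes the place of stability.

**Theorem 1′ (Warm-up).** Suppose Assumptions 1, 3 and 4 hold, $k=2$, the loss is 0-1, and $A$ is deterministic. For every $\mathbf x$, the average of $V$ over $Z=\mathcal Y^I$ is at most $1/2$.

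*Proof.* Let $z$ and $z'$ differ only at $u$. If $u$ is lucky at $z$, then (4) gives $V(z')<V(z)$. So $u$ cannot be lucky at both, and it is lucky at no more than half of all labelings. ∎

In general, varying one label produces a scheme.

**Theorem 1.** Suppose Assumptions 1 and 3 hold, and Assumption 4 holds with $\mathcal S$. For every possibly randomized learner $A$, every $\mathcal D_{\mathcal X}$ and every $m$, there exist $h^*$ and a labeler that does not see the coins of $A$ such that $E[G]\le\rho(\mathcal L,\mathcal S)$. Under $\epsilon$-uniform convergence it follows that
$$E\big[E_{\mathcal D}[L(\hat\theta)]\big]\ge E\big[U(\hat\theta,R)\big]-\rho(\mathcal L,\mathcal S)-\epsilon(\delta,m)-\delta,$$
where the outer expectations are over the sample and the coins.

*Proof.* Let $\pi$ attain the minimum in Definition 2, and draw the values $h^*(u)$ independently from $\pi$. For each $\mathbf x$, Assumption 4 supplies a menu for $\mathcal Y^I$ with all label sets in $\mathcal S$. Use the labeler above.

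Fix $\mathbf x$, an example $u\in I$, and the labels outside $u$. For $a\in\mathcal Y$, let $z^a$ be the labeling completed by giving $u$ the label $a$. Set
$$S_a=Y_u^{R_{z^a}},\qquad \nu_a=\text{the law of }L(\theta_{R_{z^a}},u,\cdot),\qquad\varphi(a)=V(z^a)/\hat p_u.$$
If $b\in S_a$, then $z^b\in\operatorname{Box}(R_{z^a})$. For this pair, (4) divided by $\hat p_u$ is exactly (2). We have therefore defined a scheme, and
$$\sum_a\pi(a)f_{R_{z^a},u}(a)\le\rho.$$
Average over the labels outside $u$, multiply by $\hat p_u$, and sum over $u$. This gives $E_z[V(z)]\le\rho$ for every $\mathbf x$. The law of $h^*$ does not depend on $\mathbf x$, so by Fubini's theorem some fixed $h^*$ has $E[G]\le\rho$.

Finally, the empirical loss exceeds the true loss by at most $\epsilon$ outside an event of probability $\delta$, and by at most 1 on that event. ∎

In semi-supervised classification, the expected error is thus within $1/k+\epsilon+\delta$ of the expected value of $U$. The leading term $U-1/k$ is larger than $U/4$ whenever $U>4/(3k)$.

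For 0-1 loss we can control the entire tail of the gap. We state the result for target labels restricted to sets $B_u$, since that form also contains (1).

**Theorem 2.** Suppose Assumptions 1 and 3 hold, the loss is 0-1, and $A$ is deterministic. Fix $\mathcal D_{\mathcal X}$ and $m$.

(a) For each $u\in\mathcal X$, fix $B_u\subseteq\mathcal Y$ of size $k_u\ge1$ and an integer $1\le s_u\le k_u+1$. Let $\mathcal G$ be a set of samples, each of which has a menu for $\prod_{u\in I}B_u$ whose members satisfy
$$|Y_u^R|=1\quad\text{or}\quad|Y_u^R\cap B_u|\ge s_u\qquad(u\in I).$$
Let $\xi_u$ be Bernoulli variables with means $(k_u-s_u+1)/k_u$, independent of one another and of the sample. For every function $t(\mathbf x)$ there exist $h^*$ and a labeler using these menus such that
$$\Pr\big[\mathbf x\in\mathcal G,\ G>t(\mathbf x)\big]\le\Pr\Big[\mathbf x\in\mathcal G,\ \sum_u\hat p_u\xi_u>t(\mathbf x)\Big].$$

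(b) In particular, suppose Assumption 4 holds with $\mathcal S_s$ and the loss has $\epsilon$-uniform convergence. For every $\delta\in(0,1)$ there exist $h^*$ and a labeler such that, with probability at least $1-2\delta$,
$$E_{\mathcal D}[L(\hat\theta)]\ge U(\hat\theta,R)-\frac{k-s+1}{k}-\|\hat p\|_2\sqrt{\tfrac12\ln\tfrac1\delta}-\epsilon(\delta,m).$$

Both parts extend to randomized learners if the labeler sees their coins. The target $h^*$ does not depend on the coins.

Since $E\|\hat p\|_2^2\le1/m+\max_u\mathcal D_{\mathcal X}(u)$, the deviation term is small when $m$ is large and no example is heavy. No relation between $m$ and $|\mathcal X|$ is required.

*Proof.* Fix $\mathbf x\in\mathcal G$, let $Z=\prod_{u\in I}B_u$, and identify the labels with distinct real numbers. Let $\Lambda(z)$ be the set of examples that are lucky at $z$. For $z\in Z$ define the polynomial
$$Q_z(w)=\prod_{u\in\Lambda(z)}\ \prod_{b\in B_u\setminus Y_u^{R_z}}(w_u-b)\ \cdot\prod_{u\in I\setminus\Lambda(z)}\ \prod_{b\in B_u\setminus\{z_u\}}(w_u-b).$$

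Clearly $Q_z(z)\ne0$. Suppose $Q_z(z')\ne0$ for some other $z'\in Z$. Then $z'\in\operatorname{Box}(R_z)$, and $z'$ differs from $z$ only on $\Lambda(z)$. At each example where they differ, $f_{R_z,u}(z_u)=1$ and $f_{R_z,u}(z'_u)=0$. By (4),
$$Q_z(z')\ne0\ \text{ and }\ z'\ne z\quad\Longrightarrow\quad V(z')<V(z).\tag{5}$$

It follows that the $Q_z$ are linearly independent. Indeed, take a combination with some nonzero coefficient, and among the $z$ with nonzero coefficients choose one maximizing $V$. At that point, (5) shows that exactly one term of the combination is nonzero.

Every monomial $\prod_uw_u^{e_u}$ of $Q_z$ has $0\le e_u\le k_u-1$ for all $u$, and $e_u\le k_u-s_u$ for $u\in\Lambda(z)$. If $V(z)>t$, each such monomial therefore satisfies
$$\sum_u\hat p_u\mathbf 1\{e_u\le k_u-s_u\}>t.\tag{6}$$
By linear independence, the number of $z$ with $V(z)>t$ is at most the number of exponent vectors satisfying (6). There are $|Z|$ exponent vectors in all. For a uniformly random one, the indicators in (6) have the joint law of the $\xi_u$. Hence, for uniform $z\in Z$,
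$$\Pr_z[V(z)>t]\le\Pr_\xi\Big[\sum_u\hat p_u\xi_u>t\Big].\tag{7}$$

Draw each $h^*(u)$ independently and uniformly from $B_u$. Averaging (7) over $\mathbf x$ shows that some fixed $h^*$ satisfies (a). For a randomized learner, apply (7) for each value of the coins, and average over the coins before fixing $h^*$.

For (b), take $B_u=\mathcal Y$, $s_u=s$ and $t=\kappa+\|\hat p\|_2\sqrt{\frac12\ln\frac1\delta}$, and let $\mathcal G$ contain all samples. Hoeffding's inequality bounds the right side of (7) by $\delta$. A union bound with Definition 1 completes the proof. ∎

When stability does hold, it lets us choose the sets $B_u$ to be the label sets themselves.

**Corollary 1.** Suppose Assumptions 1–3 hold, $\mathcal X$ is finite, the loss is 0-1 with $\epsilon$-uniform convergence, and $m\ge2\gamma^{-2}\ln(2|\mathcal X|/\delta)$. For every possibly randomized learner and every $\mathcal D_{\mathcal X}$, there exist $h^*$ and a labeler that does not see the coins such that
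$$E_{\mathcal D}[L(\hat\theta)]\ge\tfrac12U(\hat\theta,R)-\epsilon(\delta,m)\quad\text{with probability at least }\tfrac12-2\delta.$$

*Proof.* Let $\mathcal G$ contain the samples whose frequencies all differ from $\mathcal D_{\mathcal X}$ by less than $\gamma/2$. Hoeffding's inequality gives $\Pr[\mathcal G]\ge1-\delta$.

Fix $\bar{\mathbf x}\in\mathcal G$ and any regularizer $\bar R$ for it. The labeling functions that $\bar R$ leaves possible form a nonempty product $\prod_{u\in\mathcal X}B_u$. By Assumption 3, $\bar R\in\mathcal R(\bar{\mathbf x},h(\bar{\mathbf x}))$ for any $h$ in this product. By Assumption 2, every $\mathbf x\in\mathcal G$ then has a regularizer leaving the same product possible. Its label sets on $I$ are the $B_u$. Use it as a one-element menu, so that the labeler has no need for the coins.

Apply Theorem 2(a) with $s_u=\max(k_u,2)$ and $t(\mathbf x)=\frac12\sum_{u:k_u\ge2}\hat p_u$. Here $\xi_u=0$ if $k_u=1$, and $E\xi_u\le1/2$ otherwise. Comparison with fair coins and symmetry give $\Pr[\sum_u\hat p_u\xi_u>t]\le1/2$. On $\mathcal G$ we have $U\ge2t$, so $G\le t$ makes the empirical loss at least $U/2$. Now apply Definition 1. ∎

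Without stability, the additive constants do not decrease with $m$. The next theorem shows that they cannot be improved, and that separability is needed to obtain them.

**Theorem 3.** Let $\eta>0$. For each case below there is a finite $\mathcal X$, with uniform $\mathcal D_{\mathcal X}$, such that for all sufficiently large $m$ there exist a family of $\{0,\infty\}$-valued regularizers and a learner with the following property. For every $h^*$, with probability at least $1-\eta$ over the sample, the stated conclusion holds for all $R\in\mathcal R(\mathbf x,h^*(\mathbf x))$.

(a) Let $\mathcal L\subseteq[0,1]^{\mathcal Y}$ be nonempty and let $\mathcal S$ be arbitrary. Take $\Theta=\mathcal L^{\mathcal X}$ and $L(\theta,u,b)=\theta_u(b)$. The family satisfies Assumptions 1, 3 and 4 with $\mathcal S$, and
$$E_A\big[U(\hat\theta,R)-E_{\mathcal D}[L(\hat\theta)]\big]\ge\rho(\mathcal L,\mathcal S)-\eta.$$

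(b) Take 0-1 loss with $\Theta=\mathcal Y^{\mathcal X}$, and let $2\le s\le k$ and $\alpha\in[0,1]$. The family satisfies Assumptions 1, 3 and 4 with $\mathcal S_s$, the learner is deterministic, and
$$|U(\hat\theta,R)-\alpha|\le\eta,\qquad E_{\mathcal D}[L(\hat\theta)]\le(\alpha-\kappa)_++\eta.$$

(c) Take 0-1 loss with $\Theta=\mathcal Y^{\mathcal X}$. The family satisfies Assumption 3 and always leaves the truth possible, but is not separable. The learner is deterministic, $E_{\mathcal D}[L(\hat\theta)]=0$, and $P(\hat\theta,R)\ge1-\eta$.

In (a) and (b) we have $P=U$. Part (b) shows that the curve $(U-\kappa)_+$ is optimal at every value of $U$, including the range $U\le\kappa$, where no positive error can be guaranteed.

*Proof.* Let $\mathcal X=\{1,\dots,N\}$ with $N\ge2$. In each case we choose $N$ first and then let $m$ grow. With probability tending to 1, the sample contains all of $\mathcal X$ and $\|\hat p-\mathcal D_{\mathcal X}\|_1$ is as small as we wish.

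The sample also provides randomness that is independent of $h^*$. The number of occurrences of example 1 is binomial, and its largest atom tends to zero as $m\to\infty$. Grouping its values into intervals gives a function of $\mathbf x$ whose law approaches any prescribed distribution on a finite set. We call this function the *seed*. The learner can compute it. We analyze an exactly distributed seed, which changes probabilities by $o(1)$ uniformly in $h^*$.

In each case we give a seed-dependent list of regularizers that covers all labeling functions. A box stands for the separable $\{0,\infty\}$-valued regularizer with those label sets. For a sample that misses an example, the list consists of all singleton boxes. Let $\mathcal R(\mathbf x,\mathbf y)$ contain the listed regularizers that are finite at $\mathbf y$. If there are none, let it be the whole list. This can happen only when $\mathbf y$ gives conflicting labels to copies of an example. Reciprocity and coverage then hold by construction.

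*Part (a).* We mark the components of a scheme $\sigma$ by a superscript, and write $r^\sigma(a)=f_a^\sigma(a)$. Let $\beta\in(0,1)$ be small. By the minimax theorem, some finitely supported distribution on schemes has $E[r^\sigma(a)]\ge\rho-\beta$ for every $a$. Mix in, with weight $\beta$, a scheme $\sigma_0$ whose sets are all singletons. The resulting distribution $\mu$ has finite support $\Sigma$ and satisfies
$$\mu(\sigma_0)\ge\beta,\qquad\sum_\sigma\mu(\sigma)r^\sigma(a)\ge\rho-2\beta\quad(a\in\mathcal Y).\tag{8}$$
Let $\Phi$ bound $|\varphi^\sigma(a)|$ over $\sigma\in\Sigma$ and $a\in\mathcal Y$.

The seed assigns independent schemes $\sigma_u\sim\mu$ to the examples. For a labeling function $h$, let $n_h(a)$ be the fraction of $u\in\mathcal X$ with $h(u)=a$. Let $n_h(\sigma,a)$ be the fraction with both $h(u)=a$ and $\sigma_u=\sigma$. Given $\zeta>0$, call $h$ *balanced* if
$$|n_h(\sigma,a)-\mu(\sigma)n_h(a)|\le\zeta\qquad\text{for all }\sigma,a.$$
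By Hoeffding's inequality, each fixed $h^*$ is balanced with probability at least $1-2k|\Sigma|e^{-2\zeta^2N}$.

List the box $C(h)=\prod_uS^{\sigma_u}_{h(u)}$ for every balanced $h$, and the singleton $\{h\}$ for every other $h$. On a box of the first kind, the learner picks a balanced $h$ that generates it and draws $\hat\theta_u\sim\nu^{\sigma_u}_{h(u)}$ for each $u$. On other boxes its output is arbitrary.

Suppose $h^*$ is balanced. Every listed box containing it is of the first kind, and we let $h$ be the learner's choice. The functions $h$ and $h^*$ agree wherever $\sigma_u=\sigma_0$. Since both are balanced, $|n_h(a)-n_{h^*}(a)|\le2\zeta/\beta$, and hence
$$|n_h(\sigma,a)-n_{h^*}(\sigma,a)|\le4\zeta/\beta.\tag{9}$$
Therefore
$$\begin{aligned}\frac1N\sum_uf^{\sigma_u}_{h(u)}(h^*(u))&\ge\sum_{\sigma,a}n_h(\sigma,a)r^\sigma(a)+\sum_{\sigma,a}\big(n_{h^*}(\sigma,a)-n_h(\sigma,a)\big)\varphi^\sigma(a)\\&\ge\rho-2\beta-k|\Sigma|\zeta(1+4\Phi/\beta),\end{aligned}$$
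where the first line uses (2), and the second uses balance, (8) and (9). The left side differs from $E_A\big[U-E_{\mathcal D}[L(\hat\theta)]\big]$ by at most $\|\hat p-\mathcal D_{\mathcal X}\|_1$. Choosing $\beta$, $\zeta$, $N$ and $m$ in that order proves (a).

*Part (b).* Fix $\mathcal X'\subseteq\mathcal X$ of size $\lceil\min(1,\alpha/\kappa)N\rceil$, and put $n=\min\big(|\mathcal X'|,\lceil(\alpha+\eta/2)N\rceil\big)$. Then $\alpha\le n/N\le\alpha+\eta/2+1/N$. The seed gives each example an independent, uniformly random set $K_u$ of $s-1$ labels.

List all boxes of the following form:

- exactly $n$ examples of $\mathcal X'$ have a label set $K_u\cup\{b_u\}$ with $b_u\notin K_u$;
- each other example of $\mathcal X'$ has a singleton inside $K_u$;
- each example outside $\mathcal X'$ has an arbitrary singleton.

Add singleton boxes for the labeling functions that remain uncovered. The learner predicts $b_u$ on the ambiguous examples and the revealed label elsewhere.

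Let $n^*$ count the $u\in\mathcal X'$ with $h^*(u)\notin K_u$. This count is binomial with parameters $|\mathcal X'|$ and $\kappa$. For large $N$, with probability at least $1-\eta/2$, we have $|n^*/N-\min(\alpha,\kappa)|\le\eta/4$. Then $n^*\le n$, so $h^*$ lies in a box of the stated form and in none of the added singletons.

Every listed box containing $h^*$ has $b_u=h^*(u)$ at those $n^*$ examples. The learner errs exactly on the other $n-n^*$ ambiguous examples. Its true error is therefore at most $(\alpha-\kappa)_++3\eta/4+1/N$. Also, $U$ is within $\|\hat p-\mathcal D_{\mathcal X}\|_1$ of $n/N$.

*Part (c).* Identify $\mathcal Y$ with $\mathbb Z_k$, and let the seed be a uniform word $w\in\mathcal Y^t$. Let $g(h)$ equal $w$ on the first $t$ examples and $h+1$ on the others. For each $h$ that does not begin with $w$, list the regularizer that is zero on the segment between $h(\mathbf x)$ and $g(h)(\mathbf x)$ and infinite elsewhere. List singletons for the remaining $h$. Given a segment, the learner outputs the endpoint that does not begin with $w$.

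With probability $1-k^{-t}$, the target $h^*$ does not begin with $w$. It then lies in only one listed segment, and the learner recovers it exactly. The other endpoint shows that $P\ge\sum_{u>t}\hat p_u$. Take $t$ large, and then $N$ much larger than $t$. ∎

The same device shows that the Bernoulli sum in Theorem 2 is attained when $B_u=\mathcal Y$ and $s_u=s$. List all boxes $\prod_u(K_u\cup\{b_u\})$ with $b_u\notin K_u$, and predict $b_u$. For every $h^*$ and every labeler, $G=\sum_u\hat p_u\mathbf 1\{h^*(u)\notin K_u\}$ once the sample contains all of $\mathcal X$. As $m\to\infty$, this converges in distribution to $\sum_u\mathcal D_{\mathcal X}(u)\xi_u$.

## 3 Analysis of Algorithm 1

We now prove a high-probability bound for arbitrary losses, with deterministic learners and unrestricted label sets. The optimal constant in this setting has a combinatorial description.

**Definition 3 (Forest Constant).** Let $d(a,b)=\sup_{\ell\in\mathcal L}(\ell(b)-\ell(a))_+$. A *forest* is a map $T:\mathcal Y\to\mathcal Y$ whose only cycles are fixed points. Set
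$$\tau=\min_\pi\ \max_{T\text{ a forest}}\ \sum_a\pi(a)\,d(a,T(a)).$$

With two labels, for example, $\tau=d(0,1)d(1,0)/(d(0,1)+d(1,0))$, read as zero if the denominator vanishes.

> **Algorithm 1: An adversary for arbitrary losses**
> 1. Choose $\pi$ attaining $\tau$.
> 2. Before the sample is drawn, draw the values $h^*(u)$ independently from $\pi$.
> 3. Given $\mathbf x$, take a menu for $\mathcal Y^I$ that depends only on $\mathbf x$.
> 4. Return $R_z$, where $z$ is the restriction of $h^*$ to $I$.

Two obstacles prevent a direct use of the proof of Theorem 2: $d$ need not be symmetric, and $\pi$ need not be uniform. We handle the first with Frank's weight-splitting theorem [13], and the second by random thinning.

Frank's theorem concerns two matroids on a finite ground set and a common base of maximum $c$-weight. It states that $c=c_1+c_2$ for some $c_1,c_2$ such that this base has maximum $c_i$-weight among the bases of the $i$th matroid, for $i=1,2$.

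Let $K$ be the support of $\pi$, and let $(e_a)$ be the standard basis of $\mathbb R^K$. For $(a,b)\in K\times\mathcal Y$, set $v_{ab}=e_a-e_b$ if $b\in K\setminus\{a\}$, and $v_{ab}=e_a$ otherwise.

**Lemma 2.** There exist functions $c_1:K\times\mathcal Y\to\mathbb R$ and $\psi:K\to\mathbb R$, a basis $\beta_1,\dots,\beta_{|K|}$ of $\mathbb R^K$, and weights $w_1,\dots,w_{|K|}$ such that:

(i) $\pi(a)d(a,b)\le c_1(a,b)+\psi(a)$;

(ii) $v_{ab}\in\operatorname{span}\{\beta_j:w_j\ge c_1(a,b)\}$;

(iii) $\sum_jw_j+\sum_a\psi(a)=\tau$.

*Proof.* On $K\times\mathcal Y$, consider the linear matroid of the vectors $v_{ab}$, and the partition matroid that allows one pair for each first coordinate. A base of the latter is a map $T:K\to\mathcal Y$. If $T$ has a cycle of length at least two, the vectors along that cycle sum to zero. Otherwise its vectors form a triangular system with unit diagonal. The common bases are thus exactly the restrictions of forests to $K$. For $c(a,b)=\pi(a)d(a,b)$, their maximum weight is $\tau$.

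Split $c=c_1+c_2$ by Frank's theorem, and put $\psi(a)=\max_bc_2(a,b)$. Let $\beta_j$ and $w_j$ be the vectors and $c_1$-weights of the optimal common base. This gives (i) and (iii). If the expansion of $v_{ab}$ used some $\beta_j$ with $w_j<c_1(a,b)$, exchanging the two would give a linear base of larger $c_1$-weight. This proves (ii). ∎

**Theorem 4.** Suppose Assumptions 1 and 3 hold, Assumption 4 holds with $\mathcal S_2$, and the loss has $\epsilon$-uniform convergence. There is a constant $M$, depending only on the matrix $d$, with the following property. For every deterministic learner, every $\mathcal D_{\mathcal X}$, every $m$ and every $\delta\in(0,1)$, there exist $h^*$ and a labeler such that, with probability at least $1-2\delta$,
$$E_{\mathcal D}[L(\hat\theta)]\ge U(\hat\theta,R)-\tau-M\|\hat p\|_2\sqrt{8\ln(1/\delta)}-\epsilon(\delta,m).$$
The constant $\tau$ is optimal for every $\mathcal L$: Theorem 3(a) holds for $\mathcal S_2$ with a deterministic learner and with $\tau$ in place of $\rho$.

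*Proof.* Run Algorithm 1 and fix $\mathbf x$. If $f_{R_z,u}(z_u)=0$, set $g_u(z)=z_u$. Otherwise, let $g_u(z)$ maximize $L(\theta_{R_z},u,\cdot)$ over $Y_u^{R_z}$. In both cases $f_{R_z,u}(z_u)\le d(z_u,g_u(z))$. Lemma 2(i) gives $V\le V_1+V_2$, where
$$V_1(z)=\sum_u\hat p_u\frac{c_1(z_u,g_u(z))}{\pi(z_u)},\qquad V_2(z)=\sum_u\hat p_u\frac{\psi(z_u)}{\pi(z_u)}.$$
The variable $V_2$ is a sum of independent terms and has mean $\sum_a\psi(a)$. We compare $V_1$ with another such sum.

Let $\pi_0=\min_{a\in K}\pi(a)$. Given $z$, put each $u\in I$ into a set $J$ independently with probability $\pi_0/\pi(z_u)$, and define
$$W=\frac1{\pi_0}\sum_{u\in J}\hat p_u\,c_1(z_u,g_u(z)).$$
Then $E[W\mid z]=V_1(z)$. The pair $(z,J)$ has probability $\pi_0^{|J|}\prod_{u\notin J}(\pi(z_u)-\pi_0)$. Consequently, the events $u\in J$ are independent with probability $|K|\pi_0$. Moreover, given $J$ and $z_{I\setminus J}$, the vector $z_J$ is uniform on $K^J$.

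Condition on $J$ and $z_{I\setminus J}$. For each value of $z_J$, regard
$$Q_z=\bigotimes_{u\in J}v_{z_u,g_u(z)}$$
as a function on $K^J$. It equals 1 at $z_J$. Suppose it is nonzero at another point $z'_J$, and let $z'$ agree with $z$ outside $J$. Wherever $z'$ differs from $z$, we have $z'_u=g_u(z)\in Y_u^{R_z}$ and $f_{R_z,u}(z'_u)=0<f_{R_z,u}(z_u)$. So (4) gives $V(z')<V(z)$. This is property (5), and the $Q_z$ are linearly independent as before.

By Lemma 2(ii), every $Q_z$ with $W>t$ lies in the span of those tensors $\bigotimes_{u\in J}\beta_{j_u}$ for which
$$W':=\frac1{\pi_0}\sum_{u\in J}\hat p_uw_{j_u}>t.$$
Take the indices $j_u$ independent and uniform. Counting dimensions shows that $W$ is stochastically dominated by $W'$ conditionally, and hence also unconditionally. Unconditionally, $W'$ is a sum over $u\in I$ of independent terms, and its mean is $\sum_jw_j$. For $\lambda>0$, Jensen's inequality now gives
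$$Ee^{\lambda V_1}\le Ee^{\lambda W}\le Ee^{\lambda W'}.\tag{10}$$

Choose $M>0$ bounding all $|w_j|/\pi_0$ and $|\psi(a)|/\pi(a)$. Then
$$Ee^{\lambda(V-\tau)}\le\Big(Ee^{2\lambda(W'-EW')}\cdot Ee^{2\lambda(V_2-EV_2)}\Big)^{1/2}\le e^{2\lambda^2M^2\|\hat p\|_2^2}.$$
The first inequality combines Cauchy–Schwarz, (10) and Lemma 2(iii). The second is Hoeffding's lemma. Markov's inequality, optimized over $\lambda$, yields
$$\Pr_z\Big[V>\tau+M\|\hat p\|_2\sqrt{8\ln(1/\delta)}\Big]\le\delta.$$
Average over $\mathbf x$, fix an $h^*$ whose failure probability is at most $\delta$, and apply Definition 1.

For optimality, turn each forest $T$ into a scheme as follows. Put $S_a=\{a,T(a)\}$. Let $\nu_a$ be a point mass at a vector $\ell$ with $(\ell(T(a))-\ell(a))_+\ge d(a,T(a))-\eta/2$. Let $\varphi(a)$ be the number of steps from $a$ to a fixed point. Condition (2) holds because $\varphi$ drops by 1 along each step and $f_a$ takes values in $[0,1]$ on $S_a$.

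The min–sup in Definition 2, restricted to these schemes, is at least $\tau-\eta/2$. Run the proof of Theorem 3(a) with accuracy $\eta/2$, using only these schemes and a scheme $\sigma_0$ with point masses. All the distributions $\nu_a$ are then point masses, so the learner is deterministic. ∎

Two high-probability extensions of Theorem 1 remain open here. One concerns randomized learners whose coins are hidden from the labeler. The other concerns the constant $\rho(\mathcal L,\mathcal S)$ for a general loss together with a general collection $\mathcal S$. In both cases we have proved the optimal constant in expectation only.

## References

[1] U. Syed and B. Taskar. Semi-supervised learning with adversarially missing label information. *NIPS*, 2010, with supplement.

[2] A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. *COLT*, 2015.

[3] C. Arachie and B. Huang. Adversarial label learning. arXiv:1805.08877.

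[4] S. An and S. Dasgupta. Convergence behavior of an adversarial weak supervision method. *UAI*, 2024. arXiv:2405.16013.

[5] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

[6] J. Green and J.-J. Laffont. Partially verifiable information and mechanism design. *Review of Economic Studies*, 1986.

[7] M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 2007.

[8] H. Matsushima, K. Miyazaki and N. Yagi. Role of linking mechanisms in multitask agency with hidden information. *Journal of Economic Theory*, 2010.

[9] I. Ball and D. Kattwinkel. Quota mechanisms: finite-sample optimality and robustness. Preprint, 2023.

[10] D. Ellis. Irredundant families of subcubes. arXiv:1003.2960.

[11] N. Alon. On the capacity of digraphs. *European Journal of Combinatorics*, 1998.

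[12] R. Samei, P. Semukhin, B. Yang and S. Zilles. Sauer's bound for a notion of teaching complexity. *ALT*, 2012.

[13] A. Frank. A weighted matroid intersection algorithm. *Journal of Algorithms*, 1981.
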